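# Learning in games without regularization: almost everywhere well-posedness and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time learning in which every player chooses an action with the highest cumulative payoff. This process, also known as correlated fictitious play, is a discontinuous differential inclusion whose solutions can branch. We prove that it has exactly one solution from almost every initial score. This holds in every finite game, for Lebesgue measure, and in every game with smooth payoffs on compact Euclidean action sets, for a Gaussian law on initial scores. The number of players is arbitrary, and payoffs need not be generic or concave. On bounded time intervals, this solution is the common limit of regularized and discrete-time learning as penalties and step sizes vanish. In finite games, with high probability, learning with a small Lipschitz penalty that vanishes at pure strategies reproduces it *exactly* outside short switching windows, over polynomially long horizons. We also show that the best response dynamics have a unique solution from almost every initial state in every finite game without duplicate actions.

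## 1. Introduction

A player who keeps a running total of each action's payoffs has an obvious way to use it: play an action whose total is highest. This is the fictitious play rule of Brown [7]. In continuous time it is badly behaved, because the leading action changes discontinuously and one initial state may have a continuum of futures. The standard remedy is to subtract a strongly convex penalty before maximizing. As Mertikopoulos and Sandholm [16] showed, the resulting dynamics are well posed whether or not the penalty is steep, and they share the basic rationality properties of the replicator dynamics.

The penalty is the modeler's choice, so one would like to know what remains when it is removed. The last section of [16] takes up this question. It identifies the unpenalized process with correlated fictitious play, and notes that with three or more players this inclusion is not convex-valued, so standard theory does not apply. It also illustrates, for one player with two actions, that the process is recovered as the penalty vanishes. In general this cannot be true from every initial score, since different penalties can select different solutions.

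We show that it is true from almost every initial score. Our main result, Theorem 4.1, states that from almost every initial score the unpenalized process has a single solution, along which play is pure. It also shows that, with high probability, every perturbation of size $r$ in the Lipschitz seminorm moves this solution by $O(r)$ over a fixed horizon. The theorem covers all finite games. It also covers all smooth games on compact action sets, where scores are functions and best responses can jump. It follows that exponential learning, projected learning and discrete fictitious play all have the same limit.

In finite games we estimate the rate of convergence, and the steep/nonsteep dichotomy of [16] reappears. Away from switching times, a small Lipschitz penalty produces no error at all, while the error under exponential learning is exponentially small (Theorem 5.2). Finally, we prove almost everywhere uniqueness for the best response dynamics of Gilboa and Matsui [13] in all finite games without duplicate actions (Theorem 6.1).

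The closest work in game theory is that of Swenson, Murray and Kar [18]. They used a volume argument to prove almost everywhere uniqueness for the best response dynamics in almost every *potential* game. Van Strien [20] obtained a unique flow for a generic class of two-player zero-sum games. Gaunersdorfer and Hofbauer [12] and Hofbauer, Sorin and Viossat [14] linked replicator averages to fictitious play in two-player games, and Viossat and Zapechelnyuk [21] pointed out the lack of such links with more players. Those three papers concern limit sets. Our link holds for any number of players, but concerns finite horizons.

Our analysis is also related to the theory of ordinary differential equations with rough coefficients. That theory begins with DiPerna and Lions [10]. It was extended to fields of bounded variation by Bouchut [6] and Ambrosio [2], and to Wiener spaces in [3, 19]. It gives a flow that is unique *among flows that do not concentrate mass*. This leaves room for other trajectories, and a tie-breaking rule is free to follow them. Almost everywhere uniqueness of trajectories is a stronger property. It holds for divergence-free $W^{1,p}$ fields with $p$ above the dimension (Caravenna and Crippa [9]), and it can fail for smaller $p$ (Brué, Colombo and De Lellis [8]).

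Our fields are discontinuous, and we obtain the stronger property from two features of games. Convexity controls the *worst-case* oscillation of a best response by a measure. Moreover, a player's own action never moves her own scores. The second fact underlies the known volume preservation of regularized learning [11, 15], and our use of two different scales to exploit it is inspired by Bouchut [6].

**Paper outline.** Section 2 contains preliminaries, and Section 3 introduces the dynamics. The main theorem is proved in Section 4. Section 5 treats finite games and Section 6 the best response dynamics. Two technical proofs are given in the appendices.

## 2. Preliminaries

### 2.1. Games and scores

A *game* has players $k=1,\dots,N$, nonempty compact action sets $\mathcal A_k\subset\mathbb R^{n_k}$, and continuous payoff functions $u_k$ on $\mathcal A=\prod_k\mathcal A_k$. For profiles we write $|a-a'|=\sum_k|a_k-a'_k|$.

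A *score* of player $k$ is an element of $\mathcal Y_k=C(\mathcal A_k)$. This space carries the supremum norm, and $\mathcal Y=\prod_k\mathcal Y_k$. The payoff vector of player $k$ at $a$ is
$$v_k(a)=u_k(\,\cdot\,;a_{-k})\in\mathcal Y_k,$$
and $v_k(\chi)=\int v_k\,d\chi$ for a probability measure $\chi$ on $\mathcal A$. Writing $[f]$ for the Lipschitz constant of $f$, we assume throughout that, for some $L\ge1$,
$$\|v_k(a)\|\le L,\qquad [v_k(a)]\le L,\qquad [v_k(a)-v_k(a')]\le L\sum_{\ell\ne k}|a_\ell-a'_\ell|. \tag{2.1}$$
This holds if the game is *smooth*, that is, if each $u_k$ is the restriction of a $C^\infty$ function on the ambient space. Finite games are included by identifying actions with basis vectors.

The *deficit* of $\alpha\in\mathcal A_k$ at $y$ is $\max y_k-y_k(\alpha)$. We write $\operatorname{gap}(y,a)$ for the sum of the deficits of $a_1,\dots,a_N$. For $r\ge0$, let
$$B^r_k(y_k)=\{\alpha\in\mathcal A_k:\ y_k(\beta)-y_k(\alpha)\le r|\beta-\alpha|\text{ for all }\beta\in\mathcal A_k\},$$
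and let $B^r(y)=\prod_kB_k^r(y_k)$. Thus $B^0_k$ is the argmax correspondence. These sets increase with $r$, have closed graph in $y_k$, and satisfy
$$B_k^r(y'_k)\subseteq B_k^{\,r+[y'_k-y_k]}(y_k). \tag{2.2}$$

### 2.2. Random initial scores

Since $\mathcal Y$ may be infinite-dimensional, we must say what "almost every" means.

**Definition 2.1.** A product $\nu=\bigotimes_k\nu_k$ of Borel probability measures on the spaces $\mathcal Y_k$ is *diffuse* if there is $b\ge0$ such that
$$\nu_k(E+sg)\le e^{b|s|}\nu_k(E)$$
for all Borel sets $E$ and all $s\in\mathbb R$, whenever $g$ is a payoff vector $v_k(a)$ or a coordinate function on $\mathcal A_k$.

**Example 2.1 (Finite rank).** Let $V_k$ be the span of the payoff vectors and coordinate functions of player $k$. The game has *finite rank* if $V=\prod_kV_k$ is finite-dimensional. Finite games, their mixed extensions and polynomial games all have finite rank. For any $y^0\in\mathcal Y$ and $\sigma>0$, the law on $y^0+V$ with density proportional to $\exp(-\sum_k\|y_k-y^0_k\|/\sigma)$ is diffuse, with $b=O(1/\sigma)$. It is equivalent to Lebesgue measure.

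**Example 2.2 (Gaussian scores).** Place $\mathcal A_k$ in the interior of a cube. List the real Fourier modes $e_{k1},e_{k2},\dots$ of that cube by increasing frequency, each with supremum $1$. Let
$$\zeta_k=\sum_{j\ge1}j^{-2}\xi_{kj}e_{kj}, \tag{2.3}$$
where the $\xi_{kj}$ are independent standard normal variables. This law does not depend on the payoffs.

**Lemma 2.2.** *For every smooth game and every $y^0\in\mathcal Y$, the law of $y^0+\zeta$ is bounded above by a constant multiple of a diffuse law.*

The proof is in Appendix B.

## 3. Unpenalized reinforcement learning

### 3.1. Definition and basic examples

A *score path* is a curve of the form
$$y_k(t)=y_k(0)+\int_0^t v_k(\chi^k(s))\,ds, \tag{3.1}$$
where each $\chi^k(s)$ is a measurable family of probability measures on $\mathcal A$. We think of $\chi^k$ as the play observed by player $k$.

**Definition 3.1.** A score path is an *$r$-solution* if every $\chi^k(t)$ is concentrated on $B^r(y(t))$ for almost all $t$. A $0$-solution on $[0,\infty)$ is a *solution of unpenalized reinforcement learning* (URL).

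An initial score is *determinate* if exactly one solution starts from it and, along that solution, $B^0(y(t))$ is a single profile $a(t)$ for almost all $t$.

We allow play to be correlated and observations to differ between players. This makes uniqueness a stronger statement.

**Example 3.1 (Fictitious play).** In a finite game, the process of [16, Section 7] is the case $\chi^k=\bigotimes_\ell x_\ell$, where each mixed strategy $x_\ell(t)$ is supported on $\arg\max y_\ell(t)$. From a determinate score, this nonconvex inclusion has exactly one solution, namely the pure play $a(t)$.

**Example 3.2 (Penalties).** In a finite game, a *penalty function* $h_k$ is a continuous, strongly convex function on the simplex $\Delta(\mathcal A_k)$ that is smooth on the relative interior of each face. The dynamics of [16] with penalty weight $\eta>0$ are
$$\dot y_k=v_k(x),\qquad x_k=\operatorname*{arg\,max}_{p\in\Delta(\mathcal A_k)}\{\langle y_k,p\rangle-\eta h_k(p)\}. \tag{RL$_\eta$}$$
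The functions $p\mapsto\langle y_k(t),p\rangle-\eta h_k(p)$ solve (URL) in the mixed extension of the game. So a penalty is simply part of an initial score. This reading makes sense for every continuous $h_k$, convex or not.

**Example 3.3 (Discrete time).** Let $Y(n+1)=Y(n)+\gamma v(a_n)$ with $a_n\in B^0(Y(n))$, ties being broken arbitrarily. Interpolate linearly, placing $Y(n)$ at time $n\gamma$. By (2.1) and (2.2), the result is an $L\gamma$-solution. If the players instead maximize $Y_k(n)-\eta h_k$, with $h_k$ Lipschitz on $\mathcal A_k$, we obtain an $r$-solution with $r=L\gamma+\eta\max_k[h_k]$.

### 3.2. Basic results

Call a sequence of score paths $y^n$, with observations $\chi^{n,k}$, *asymptotically greedy* if, for all $k$ and $T$,
$$\int_0^T\!\!\int_{\mathcal A}\operatorname{gap}(y^n(t),a)\,\chi^{n,k}(t)(da)\,dt\to0.$$

**Lemma 3.2.** *If $y^n$ is asymptotically greedy and $y^n(0)$ converges, then a subsequence converges locally uniformly to a solution of (URL). Along this subsequence, the measures $\chi^{n,k}(t)\,dt$ converge weakly on bounded time intervals to observations of that solution.*

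*Proof.* Since $\mathcal A$ is compact, we may assume that these measures converge weakly. The limits have Lebesgue time marginals, so they have the form $\chi^k(t)\,dt$.

The paths are $L$-Lipschitz, and $y_k^n(t)-y^n_k(0)$ lies in the compact set $t\,\overline{\operatorname{conv}}\,v_k(\mathcal A)$. Hence they converge locally uniformly to the path $y$ given by (3.1). The function $\operatorname{gap}$ is continuous, nonnegative and Lipschitz in $y$. Its integral against $\chi^k(t)\,dt$ therefore vanishes, and $y$ is a solution. ∎

**Proposition 3.3.** *A solution of (URL) starts from every initial score. Moreover, if $\nu$ is diffuse, there is a random solution such that $y(0)$ has law $\nu$ and*
$$\mathbb P(y(t)\in E)\le e^{Nbt}\nu(E)\qquad\text{for all $t\ge0$ and all Borel sets $E$.} \tag{3.2}$$

*Proof.* We use alternating updates, which are known to preserve volume in the regularized setting [4]. Let $a_k(y_k)$ be the lexicographically first maximizer of $y_k$; this is a Borel map. In one round, the players $k=1,\dots,N$ successively apply
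$$y_k\mapsto y_k+\gamma\,u_k\big(\,\cdot\,;(a_\ell(y_\ell))_{\ell\neq k}\big).$$
Each update translates $y_k$ by an amount that depends only on $y_{-k}$. By Fubini's theorem and Definition 2.1, it maps $\nu$ to a measure that is at most $e^{b\gamma}\nu$.

Interpolate linearly, giving each round duration $\gamma$. Every profile used in a round has gap $O(\gamma)$ throughout that round. Letting $\gamma\to0$, Lemma 3.2 gives existence.

When $y(0)$ has law $\nu$, the laws of these paths are tight, by the compactness used in Lemma 3.2. By Skorokhod's representation theorem and that lemma, any weak limit is concentrated on solutions. Inequality (3.2) passes to the limit when tested against bounded continuous nonnegative functions. ∎

## 4. Uniqueness, stability and universality

Our main result is the following.

**Theorem 4.1.** *Consider a game satisfying (2.1) and a diffuse law $\nu$.*

I. *$\nu$-almost every initial score is determinate.*

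II. *For all $T,\varepsilon>0$ there are $\Gamma,r_0>0$ with the following property. For each $r\in(0,r_0]$ there is a set of determinate initial scores, of measure at least $1-\varepsilon$, from which every $r$-solution $y'$, with observations $\chi^k$, satisfies*
$$\sup_{t\le T}\,[y'_k(t)-y_k(t)]\le\Gamma r,\qquad \int_0^T\!\!\int_{\mathcal A}|a'-a(t)|\,\chi^k(t)(da')\,dt\le\Gamma r \tag{4.1}$$
*for all $k$. Here $y(t)$ is the solution with the same initial score and $a(t)$ is its play.*

To prove this, we need a substitute for the Lipschitz constant of a choice map. We use the Borel function
$$\omega_k^r(y_k)=r^{-1}\operatorname{diam}B_k^r(y_k).$$
It is of order $1/r$ near a jump of the best response. The next result, proved in Appendix A, shows that it is bounded on average and that it concentrates only near a null set.

**Proposition 4.2.** *Let $\nu$ be diffuse. Then, for each player $k$:*

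(i) *$\sup_{0<r\le1}\int\omega_k^r\,d\nu_k<\infty$.*

(ii) *For every $\varepsilon>0$ there are $M<\infty$ and a compact set $K_k\subset\mathcal Y_k$ with $\nu_k(K_k)=0$ such that, for every $\delta>0$ and all sufficiently small $r$,*
$$\int_{\operatorname{dist}(y_k,K_k)>\delta}(\omega^r_k-M)^+\,d\nu_k\le\varepsilon .$$

The idea of the proof is that a jump in one player's action can greatly amplify the errors in her opponents' scores, but not the error in her own. Errors can therefore feed back only if two players are sensitive at nearly the same time. The product structure of $\nu$ makes this unlikely.

*Proof of Theorem 4.1.* Let $y(t)$ be the random solution of Proposition 3.3. Since $\operatorname{diam}B^0_k\le r\omega^r_k$ for all $r$, Proposition 4.2(i) shows that $B^0$ is a singleton $\nu$-almost everywhere. By (3.2) and Fubini's theorem, almost surely $B^0(y(t))=\{a(t)\}$ for almost all $t$.

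*Step 1: a deterministic estimate.* Fix $\Lambda\ge1$ and split $[0,T]$ into equal consecutive intervals $I_1,\dots,I_n$. Set
$$\rho_i=2r(2\Lambda)^{i-1},\qquad\Gamma=(2\Lambda)^n,\qquad W_k(i,\rho)=\int_{I_i}\omega_k^\rho(y_k(t))\,dt.$$
Note that $\Lambda\rho_n=\Gamma r$. Call $I_i$ *good* if there is a player $k$ such that
$$W_k(i,\rho_i)\le\frac{\Lambda}{8L}\qquad\text{and}\qquad\sum_{\ell\ne k}W_\ell(i,\Lambda\rho_i)\le\frac1{8L\Lambda}. \tag{4.2}$$
We claim that if all intervals are good, then (4.1) holds for every $r$-solution $y'$ with $y'(0)=y(0)$.

Let $D_\ell(t)=r+[y'_\ell(t)-y_\ell(t)]$, which is continuous by (2.1). Suppose that $D_\ell\le\rho_i/2$ for all $\ell$ at the start of $I_i$, as is the case for $i=1$. Take $k$ as in (4.2), and set $R_k=\rho_i$ and $R_\ell=\Lambda\rho_i$ for $\ell\ne k$.

As long as $D_\ell\le R_\ell$ for all $\ell$, (2.2) shows that every action of player $\ell$ used by $y'$ lies in $B_\ell^{R_\ell}(y_\ell(t))$. This set also contains $a_\ell(t)$. By (2.1), the increase of $D_j$ during this time is therefore at most
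$$L\sum_{\ell\ne j}R_\ell W_\ell(i,R_\ell)\le\begin{cases}\rho_i/8&\text{if }j=k,\\ \rho_i/8+\Lambda\rho_i/8&\text{if }j\ne k.\end{cases}$$
In both cases $D_j\le\frac34R_j$. By continuity, the bounds $D_j\le R_j$ hold throughout $I_i$. At its end we have $D_j\le\Lambda\rho_i=\rho_{i+1}/2$, which closes the induction and gives the first inequality of (4.1).

The contribution of $I_i$ to the integral in (4.1) is at most $\sum_\ell R_\ell W_\ell(i,R_\ell)\le\Lambda\rho_i/4$. Summing over $i$ gives the second inequality.

*Step 2: the choice of constants.* Let
$$C_0=Te^{NbT}\sum_k\sup_{0<s\le1}\int\omega_k^s\,d\nu_k.$$
We make four choices, in this order.

1. Put $\Lambda=\max\{1,32LC_0/\varepsilon\}$ and $\theta=1/(16L\Lambda)$.
2. Take $K_1,\dots,K_N$ and a common $M$ from Proposition 4.2(ii), with tolerance $\theta\varepsilon/(4NTe^{NbT})$.
3. Take $n$ so large that, with $\delta=LT/n$,
$$NMT/n\le\theta\qquad\text{and}\qquad C_0\sum_k\nu_k\{\operatorname{dist}(\cdot,K_k)\le2\delta\}\le\theta\varepsilon/4.$$
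This is possible because each $K_k$ is closed and null.
4. Take $r_0$ so small that $\Gamma r_0\le1$ and Proposition 4.2(ii) applies, with this $\delta$, at all scales up to $\Gamma r_0$.

*Step 3: all intervals are good with high probability.* Fix $r\le r_0$. Let $\rho(t)=\rho_i$ on $I_i$, and write $d_k(t)=\operatorname{dist}(y_k(t),K_k)$. Define
$$\begin{aligned}
Z_1&=\sum_k\int_0^T\omega_k^{\rho(t)}(y_k(t))\,dt,\\
Z_2&=\sum_k\int_0^T\mathbf 1_{\{d_k(t)>\delta\}}\big(\omega_k^{\Lambda\rho(t)}(y_k(t))-M\big)^+dt,\\
Z_3&=\sum_k\sum_{\ell\ne k}\int_0^T\mathbf 1_{\{d_k(t)\le2\delta\}}\,\omega_\ell^{\Lambda\rho(t)}(y_\ell(t))\,dt .
\end{aligned}$$
The scales $\rho(t)$ are deterministic, so (3.2) gives $\mathbb EZ_1\le C_0$ and $\mathbb EZ_2\le\theta\varepsilon/4$. Since $\nu$ is a product and $\ell\ne k$, it also gives $\mathbb EZ_3\le\theta\varepsilon/4$. By Markov's inequality, the event
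$$G_r=\{Z_1\le\Lambda/(8L),\ Z_2\le\theta,\ Z_3\le\theta\}$$
has probability at least $1-3\varepsilon/4$.

On $G_r$, the first inequality of (4.2) holds for all $i$ and $k$. For the second, fix $i$ and distinguish two cases.

- Suppose that $d_k(t)\le\delta$ for some $k$ and some $t\in I_i$. Scores move by at most $\delta$ during $I_i$, so $d_k\le2\delta$ on all of $I_i$. Hence $\sum_{\ell\ne k}W_\ell(i,\Lambda\rho_i)\le Z_3\le\theta$.
- Otherwise, $\sum_\ell W_\ell(i,\Lambda\rho_i)\le NMT/n+Z_2\le2\theta$, and any $k$ will do.

Since $2\theta=1/(8L\Lambda)$, every interval is good on $G_r$.

*Step 4: conclusion.* Take $r_j\to0$. With probability at least $1-\varepsilon$, infinitely many of the events $G_{r_j}$ occur. Any solution is an $r_j$-solution for every $j$, and $\Gamma$ does not depend on $j$. So (4.1) forces every solution starting at $y(0)$ to have $\chi^k(t)=\delta_{a(t)}$ for almost all $t\le T$, and hence to equal $y$ on $[0,T]$.

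As $\varepsilon$ and $T$ are arbitrary, $y(0)$ is almost surely determinate. Parts I and II follow by projecting these events to their initial scores. By inner regularity we may first pass to compact subsets of the events, so that the projections are measurable. ∎

Applying the theorem to Examples 2.1 and 2.2, we obtain:

**Corollary 4.3.** *Let $y^0\in\mathcal Y$.*

(a) *In a game of finite rank satisfying (2.1), Lebesgue-almost every point of $y^0+V$ is determinate, and the maps $\Phi_t\colon y(0)\mapsto y(t)$ preserve Lebesgue measure.*

(b) *In a smooth game, $y^0+\zeta$ is almost surely determinate, and Theorem 4.1(II) holds for its law.*

*Proof.* Only measure preservation needs an argument. The map $\Phi_t$ is continuous on the determinate scores by Lemma 3.2. Letting $\sigma\to\infty$ in Example 2.1 and (3.2) gives $(\Phi_t)_\#\mathrm{Leb}\le\mathrm{Leb}$.

The same bound holds for the map $\Phi_t^-$ of the game $-u$, whose solutions are the time reversals of solutions for $u$. By uniqueness, the two maps are inverse to each other almost everywhere. Therefore
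$$\mathrm{Leb}=(\Phi_t)_\#(\Phi^-_t)_\#\mathrm{Leb}\le(\Phi_t)_\#\mathrm{Leb}\le\mathrm{Leb}.\qquad∎$$

By Example 3.2, part (a) shows that (RL$_\eta$) is uniquely solvable from almost every initial score for *every* continuous $h$. We next show that the details of the learning rule disappear in the limit.

**Corollary 4.4.** *Let $y(0)$ be determinate. Every asymptotically greedy sequence with $y^n(0)\to y(0)$ converges locally uniformly to the solution $y(t)$. Moreover, for all $k$ and $T$,*
$$\int_0^T\!\!\int_{\mathcal A}|a'-a(t)|\,\chi^{n,k}(t)(da')\,dt\to0.$$

*Proof.* By Lemma 3.2, every subsequence has a further subsequence that converges to $y$, with observations converging weakly to $\delta_{a(t)}\,dt$. The last claim follows by approximating $a(\cdot)$ in $L^1$ by continuous functions. ∎

This applies to (RL$_\eta$) as $\eta\to0$, because the expected deficit of $x_k$ is at most $\eta(\max h_k-\min h_k)$. It also applies to exponential learning on a continuum of actions, where $x_k$ has density proportional to $e^{y_k/\eta}$ with respect to a fixed probability measure of full support. In that case the expected deficit vanishes uniformly on compact sets of scores. If either rule is run with sampled actions and a vanishing step size, the same conclusion holds in probability.

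**Remark 4.1.** The exceptional set cannot be removed. In a $2\times2$ pure coordination game with $y(0)=0$, each pure equilibrium gives a solution. If both penalties are minimized at strategies favoring the same action, then (RL$_\eta$) selects that action for every $\eta$.

**Remark 4.2.** It is essential that $v_k$ does not depend on the action of player $k$. Consider the single-population process $\dot y=Ux$, with $x$ supported on $\arg\max y$ and
$$U=\begin{pmatrix}0&1&0\\1&0&-2\\-1&4&1\end{pmatrix}.$$
Start with $|y_1-y_2|<1$ and $y_3$ far below both. Every solution reaches $y_1=y_2$ and then plays $(\frac12,\frac12,0)$ until all three scores are tied. It can continue with either $(0,0,1)$ or $(\frac12,0,\frac12)$. Thus uniqueness fails on an open set.

## 5. Finite games: steep and nonsteep penalties

In this section the game is finite, and $d=\sum_k(|\mathcal A_k|-1)\ge2$. We identify scores that differ by a constant for each player. The resulting $d$-dimensional space has the norm $\operatorname{osc}(y)=\max_k(\max y_k-\min y_k)$. Adding constants does not affect play, so $\Phi_t$ preserves Lebesgue measure on this space as well. The letters $C$ and $c$ denote positive constants that depend only on the game and the penalties.

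Set aside one best action for each player, and let $s_1(y)\le s_2(y)$ be the two smallest deficits among all remaining actions. Both functions are $1$-Lipschitz. Put $\kappa=1$ for two-player zero-sum games with an interior equilibrium, and $\kappa=d-1$ for all other games.

**Proposition 5.1.** *From almost every initial score, play is piecewise constant, with finitely many switches in each bounded interval. At each switch, a single player moves to an action that is strictly better against her opponents' current actions.*

*Moreover, let $y(0)$ be uniform on the unit ball, $T\ge1$ and $0<\rho\le1$. With probability at least $1-C\rho T^\kappa$,*
$$s_1(y(0))\ge\rho\qquad\text{and}\qquad s_2(y(t))\ge\rho\ \text{ for all }t\le T+1. \tag{5.1}$$

*Proof.* We use the avoidance argument of Aizenman [1]. Up to time $T+2$, scores stay in a ball of radius $R=CT$. Within that ball, the set $\{s_2\le2\rho\}$ has volume at most $C\rho^2R^{d-2}$, since two independent score differences must be at most $2\rho$. The expected time spent in this set is thus at most $CT\rho^2R^{d-2}$.

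An orbit that reaches $\{s_2<\rho\}$ stays in $\{s_2\le 2\rho\}$ for time at least $\rho/(2L)$. So it does so by time $T+1$ with probability at most $C\rho TR^{d-2}$. Also $\mathbb P(s_1(y(0))<\rho)\le C\rho$. This proves (5.1) with exponent $d-1$.

Letting $\rho\to0$ and rescaling, we see that almost every orbit has $s_2>0$ at all times. At a tie, therefore, exactly one player has two best actions, and her opponents' play is locally constant. The difference between the two scores is locally affine in time. Its slope is nonzero, because ties occupy a null set of times. Hence the tie is isolated, and the player switches to the better action.

Finally, consider a zero-sum game with an interior equilibrium $x^*$. The quantity $\sum_k(\max y_k-\langle y_k,x_k^*\rangle)$ has derivative zero between switches, and it is comparable to $\operatorname{osc}(y)$. We may then take $R=C$, which gives exponent $1$. ∎

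A penalty smooths each switch over a time of order $\eta$. One would expect this to leave an error of order $\eta$, which later switches amplify. Convex duality shows that this error cancels.

We normalize penalties to vanish at the vertices of the simplex. For a symmetric penalty this changes nothing. In general it amounts to shifting the initial score by $O(\eta)$.

**Theorem 5.2.** *Suppose that the penalty functions vanish at pure strategies, and that either (a) they are all Lipschitz, or (b) they are all the Gibbs entropy $\sum_\alpha x_\alpha\log x_\alpha$. There are constants $C_1$ and $C$ with the following property.*

*Let $T\ge1$ and $\eta\in(0,1]$. Put $\rho=C_1\eta$ in case (a) and $\rho=C_1\sqrt{\eta T}$ in case (b). Let $y(0)$ be uniform on the unit ball, and let $(y^\eta,x^\eta)$ solve (RL$_\eta$) from $y(0)$. With probability at least $1-C\rho T^\kappa$, we have $\operatorname{osc}(y^\eta-y)\le C\eta$ on $[0,T]$, and at every $t\le T$ farther than $\rho$ from the switching times of $a(\cdot)$:*

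(a) *$x^\eta(t)=a(t)$ and $\operatorname{osc}(y^\eta(t)-y(t))=0$;*

(b) *$|x^\eta(t)-a(t)|$ and $\operatorname{osc}(y^\eta(t)-y(t))$ are at most $\exp(-\sqrt{T/\eta})$.*

The probability tends to one if $T=o(\eta^{-1/\kappa})$ in case (a), and if $T=o(\eta^{-1/(2\kappa+1)})$ in case (b). We do not claim that these horizons are optimal.

*Proof.* We may assume $\rho\le1$. Fix an orbit as in Proposition 5.1 that satisfies (5.1). The constants $C,c$ below do not depend on $C_1$.

Let $w$ be the smallest positive gain from a unilateral change of action, with $w=1$ if there is none. Put $\tau=\rho/(8L)$, and call the interval of radius $\tau$ about a switching time a *window*. Within time $2\tau$ of a switch, all actions that are not best at that switch have deficit at least $\rho/2\geq w\tau$. So the windows meeting $[0,T]$ are disjoint, and there are at most $CT/\rho$ of them.

Outside the windows, $s_1(y(t))\ge w\tau$. Indeed, this holds at time $0$ and at the ends of each window. In between, deficits are affine in time, and a decreasing deficit smaller than $w\tau$ would force a switch within time $\tau$.

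Let $H_k(y_k)=\max_p\{\langle y_k,p\rangle-\eta h_k(p)\}$. The gradient of $H_k$ is the strategy chosen in (RL$_\eta$), and $0\le H_k(y_k)-\max y_k\le C\eta$. Put $\epsilon=0$ in case (a) and $\epsilon=Ce^{-c\rho/\eta}$ in case (b). For $C_1$ large:

- an action with deficit at least $w\tau/2$ is chosen with probability at most $\epsilon$;
- if all actions of player $k$ but one have such a deficit, then $H_k(y_k)-\max y_k\le\epsilon$.

In case (a), this holds because moving probability from such an action to a best action gains more than the penalty can cost. In case (b), it follows from the logit formula.

Write $e(t)=\operatorname{osc}(y^\eta(t)-y(t))$, and argue up to the first time at which $e=w\tau/2$. Outside the windows, $|x^\eta-a|\le C\epsilon$, so $e$ grows at rate at most $C\epsilon$.

Now consider a window that starts at time $s$. Suppose that in it player $k$ switches from $\alpha$ to $\beta$, changing the profile from $a^-$ to $a^+$ and gaining $w'\ge w$. For $t$ in the window, let $m^\eta(t)=\int_s^tx^\eta_{k\beta}$, and let $m(t)$ be the corresponding integral for (URL). Then
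$$y^\eta(t)-y^\eta(s)=(t-s)\,v(a^-)+m^\eta(t)\big(v(a^+)-v(a^-)\big)+O(\epsilon). \tag{5.2}$$
The same identity holds for $y$ and $m$, with no error term. Since $v_k(a^+)=v_k(a^-)$, the error in player $k$'s own scores is at most $e(s)+C\epsilon$ throughout the window.

Next,
$$\frac d{dt}\big(H_k(y^\eta_k)-y^\eta_{k\alpha}\big)=u_k(x^\eta)-u_k(\alpha;x^\eta_{-k})=w'x^\eta_{k\beta}+O(\epsilon).$$
Integrating, and doing the same for (URL), we get
$$w'm^\eta(t)=\big(H_k(y_k^\eta)-y^\eta_{k\alpha}\big)\Big|_s^t+O(\epsilon),\qquad w'm(t)=\big(\max y_k-y_{k\alpha}\big)\Big|_s^t .$$
The right-hand sides involve only the scores of player $k$. Hence
$$|m^\eta(t)-m(t)|\le C\Big(e(s)+\epsilon+H_k(y^\eta_k(t))-\max y^\eta_k(t)\Big).$$
By (5.2), we have $e\le C(e(s)+\epsilon+\eta)$ inside the window, and $e\le C(e(s)+\epsilon)$ at its right endpoint.

Iterating over the windows gives $e\le\epsilon\exp(CT/\rho)$ outside them. This bound is zero in case (a). In case (b) it is at most $\exp(-2\sqrt{T/\eta})\le\eta$, once $C_1$ is large. In both cases $e\le C\eta$ inside the windows as well. For large $C_1$ we have $C\eta<w\tau/2$, so $e$ never reaches $w\tau/2$ on $[0,T]$. This proves the estimates on scores, and those on strategies follow from $|x^\eta-a|\le C\epsilon$. ∎

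When play reaches a strict equilibrium, the agreement extends to infinite time. The second claim below uses the improvement principle of Monderer and Sela [17], as Berger [5] did for two players.

**Corollary 5.3.** *Suppose that play from a determinate score is eventually constant at a strict equilibrium $a^*$. Then, for any penalty functions and all small $\eta$, the orbit of (RL$_\eta$) from that score converges to $a^*$. The hypothesis holds for almost every initial score in every ordinal potential game whose pure equilibria are strict.*

*Proof.* At some time $T$, all actions outside $a^*$ have deficit at least $2$. By Corollary 4.4, their deficits under (RL$_\eta$) exceed $1$ at time $T$ for small $\eta$. While they exceed $1$, these actions have probability $O(\eta)$, so their deficits increase at a rate bounded away from zero. The deficits therefore diverge, and $x^\eta(t)\to a^*$.

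In an ordinal potential game, each switch in Proposition 5.1 raises the potential, so play is eventually constant. The final profile is an equilibrium, since otherwise a better reply would take the lead. ∎

## 6. The best response dynamics

With three or more players, fictitious play has a second version, in which players respond to the product of their opponents' empirical distributions. After a change of time, this gives the best response dynamics
$$\dot x_k\in\operatorname{br}_k(x)-x_k \tag{BRD}$$
on $\mathcal X=\prod_k\Delta(\mathcal A_k)$, where $\operatorname{br}_k(x)$ is the set of mixed best responses of player $k$. These dynamics are not covered by Theorem 4.1, even with two players, because the scores generated by beliefs may form a null set.

Two actions of a player are *duplicates* if they give her the same payoff against every profile of her opponents.

**Theorem 6.1.** *In every finite game without duplicate actions, (BRD) has exactly one solution from Lebesgue-almost every $x(0)\in\mathcal X$. Along it, best responses are unique and locally constant outside a locally finite set of times.*

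*Proof.* Drop one coordinate per player, so that $\mathcal X\subset\mathbb R^d$.

We first construct a random solution. Replace $\operatorname{br}_k$ by the logit response with noise level $\eta$. This response does not depend on $x_k$, so the resulting field has divergence $-d$. If $x(0)$ is uniform, the law of $x(t)$ is therefore at most $e^{dt}$ times the uniform law. The orbits are uniformly Lipschitz, and the expected payoff loss of a logit response is $O(\eta)$. Letting $\eta\to0$ as in Proposition 3.3 gives a random solution of (BRD) with the same bound on its marginals.

Each payoff difference $u_k(\alpha;x_{-k})-u_k(\beta;x_{-k})$ with $\alpha\ne\beta$ is a nonzero polynomial. Let $\mathcal P$ be the finite set of their irreducible real factors, taken up to scalars. Let $Z$ be the set on which some member of $\mathcal P$ vanishes, and let $S$ be the set on which at least two members vanish.

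The set $Z$ is null, so the random solution almost surely spends zero time in it. Distinct members of $\mathcal P$ are coprime, so $S$ is an algebraic set of codimension at least two. Within a bounded region, the $r$-neighborhood of such a set has volume $O(r^2)$ (Wongkew [22]). An orbit that hits $S$ spends time at least $cr$ in this neighborhood. As in Proposition 5.1, the random solution almost surely avoids $S$.

Fix an orbit with these two properties, and a time $t_0$. It suffices to show that all solutions through $x(t_0)$ agree just after $t_0$, and that the orbit avoids $Z$ in a punctured neighborhood of $t_0$. This is clear if $x(t_0)\notin Z$.

Otherwise, exactly one $g\in\mathcal P$ vanishes at $x(t_0)$. Let $J$ be the set of players who have a payoff difference divisible by $g$. Each player outside $J$ has a unique best response, which is constant near $x(t_0)$. Her strategy is therefore the same analytic function of time along all solutions through $x(t_0)$, for $t$ near $t_0$.

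For $k\in J$, the polynomial $g$ divides a nonzero polynomial that does not involve $x_k$, so $g$ does not involve $x_k$ either. Hence $g(x(t))$ is also the same analytic function along all these solutions. It is not identically zero, because our orbit spends zero time in $Z$. So its zero at $t_0$ is isolated, and it has a fixed sign just after $t_0$.

All other members of $\mathcal P$ keep their signs near $x(t_0)$. The signs of all payoff differences just after $t_0$ are thus determined. Every solution follows the same pure best responses there, which proves the theorem. ∎

## Appendix A. The oscillation of best responses

*Proof of Proposition 4.2.* We drop the player index and write $n$ for $n_k$. We identify $p\in\mathbb R^n$ with the score $\alpha\mapsto p\cdot\alpha$, whose norm is at most $R|p|$, where $R=\max_\alpha|\alpha|$.

For a score $z$, the function
$$f_z(p)=\max_\alpha\{z(\alpha)+p\cdot\alpha\}$$
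is convex and $R$-Lipschitz. Its distributional Laplacian $\mu_z$ is a nonnegative measure. Integration by parts shows that $\mu_z\{|p|\le5\}$ is bounded uniformly in $z$, and that $z\mapsto\mu_z$ is vaguely continuous.

Fix $p$, a maximizer $a$ of $z+p$, and $\alpha\in B^r(z+p)$ with $\alpha\ne a$. The function
$$g(q)=f_z(p+q)-f_z(p)-q\cdot a$$
is convex and nonnegative. At $q_0=2r(\alpha-a)/|\alpha-a|$, it satisfies
$$g(q_0)\ge(z+p)(\alpha)-(z+p)(a)+q_0\cdot(\alpha-a)\ge r|\alpha-a|.$$
By Jensen's inequality, $g(q_0)$ is at most the mean of $g$ over the ball of radius $2r$ about $q_0$. This is at most $2^n\,\mathbb Eg(q)$, where $q$ is uniform on the ball of radius $4r$ about the origin. Since $\mathbb Eq=0$,
$$\omega^r(z+p)\le2^{n+1}r^{-2}\,\mathbb E\big(f_z(p+q)-f_z(p)\big). \tag{A.1}$$

For a smooth convex function $f$, Taylor's formula gives
$$\mathbb E\big(f(p+q)-f(p)\big)\le16r^2\,\mathbb E\int_0^1(1-s)\,\Delta f(p+sq)\,ds=8r^2(\Delta f*\pi_r)(p).$$
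Here $\pi_r$ is the law of $sq$ when $s$ is independent of $q$ with density $2(1-s)$. It is symmetric and supported in $\{|q|\le4r\}$. Mollifying $f_z$ and using (A.1), we obtain the inequality of measures
$$\omega^r(z+p)\,dp\le2^{n+4}\,\mu_z*\pi_r. \tag{A.2}$$

Define a finite Borel measure on scores by
$$m(E)=\int\!\!\int_{|p|\le5}\mathbf 1_E(z+p)\,\mu_z(dp)\,\nu(dz).$$
Since $\nu$ is diffuse, its translates by linear scores with $|p|\le4$ are bounded above and below by constant multiples of $\nu$. Average these translates over $|p|\le1$ and apply (A.2). For some $C$, all $r\le1$ and all Borel sets $E$, we get
$$\int_E\omega^r\,d\nu\le C\,(m*\pi_r)(E),\qquad\text{and also}\qquad \nu*\pi_r\le C\nu. \tag{A.3}$$
Taking $E$ to be the whole space proves (i).

For (ii), decompose $m$ into parts that are absolutely continuous and singular with respect to $\nu$. Truncate the density of the first part, and apply inner regularity to the second. This gives $M_0<\infty$ and a compact $\nu$-null set $K$ such that
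$$m\le M_0\nu+m|_K+m',$$
where $m'$ has total mass at most $\varepsilon/C$. If $4Rr\le\delta$, the measure $m|_K*\pi_r$ vanishes on $\{\operatorname{dist}(\cdot,K)>\delta\}$. Put $M=C^2M_0$ and apply (A.3) to
$$E=\{\operatorname{dist}(\cdot,K)>\delta,\ \omega^r>M\}.$$
This yields $\int_E\omega^r\,d\nu\le M\nu(E)+\varepsilon$, which is (ii). ∎

## Appendix B. Gaussian initial scores

*Proof of Lemma 2.2.* Let $\psi_j(\xi)=\xi^2/2$ for $|\xi|\le j$, and $\psi_j(\xi)=j|\xi|-j^2/2$ otherwise. Then $\psi_j$ is $j$-Lipschitz, $\psi_j(\xi)\le\xi^2/2$, and
$$Z_j:=\int e^{-\psi_j}\le\sqrt{2\pi}+2e^{-j^2/2}.$$
Let $\nu$ be the law of $y^0+\zeta$ when the coefficients in (2.3) are instead independent with densities $e^{-\psi_j}/Z_j$. The series converges uniformly almost surely, because the means $\mathbb E|\xi_{kj}|$ are bounded.

The normal density is at most $Z_j/\sqrt{2\pi}$ times the new density, and the product of these ratios is finite. So the Gaussian law is at most a constant multiple of $\nu$.

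It remains to check that $\nu$ is diffuse. Let $g$ be a payoff vector or a coordinate function of player $k$. After multiplication by a fixed cutoff, $g$ extends to a smooth periodic function on the cube. Hence $g=\sum_jc_je_{kj}$ on $\mathcal A_k$, where $c_j$ decays faster than any power of $j$, uniformly over all such $g$.

Translation by $sg$ is obtained by shifting $\xi_{kj}$ by $sj^2c_j$. This multiplies the probability of any cylinder set, and hence of any Borel set, by at most $\exp(|s|\sum_jj^3|c_j|)$. Definition 2.1 therefore holds with $b=\sup_g\sum_jj^3|c_j|$. ∎
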